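\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}

\title{A Short Proof of the Hamad\`ene--Zhang Theorem\\
on Nonzero-sum Dynkin Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it We consider a two-player nonzero-sum Dynkin game in continuous time
with finite horizon, where ties are attributed to a fixed player. The
payoffs are RCLL of class [D], each player weakly prefers that the other
one stops, and the payoff for stopping has no negative jumps. We give a
short self-contained proof that a Nash equilibrium in stopping times
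exists. It uses neither Snell envelopes nor an iteration of best replies,
and it dispenses with the assumption of Hamad\`ene and Zhang which links
the payoffs of the two players.}
\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A10; 91A55; 60G40.

\medskip
\noindent{\bf Keywords}: Nonzero-sum game; Dynkin game; Nash equilibrium;
Stopping time; Ordering principle; Game contingent claim.

\section{Introduction}

In a Dynkin game \cite{dynkin}, two players $a_1$ and $a_2$ select
stopping times $\tau_1$ and $\tau_2$, and play ends at the smaller of the
two. The expected reward $J_i(\tau_1,\tau_2)$ of $a_i$ depends on when
this happens and on who caused it. A Nash equilibrium point (NEP) is a
pair of stopping times from which no player can profitably depart alone.

Early existence results in the nonzero-sum case, such as \cite{bf,et},
required a Markov structure or supermartingale payoffs. Hamad\`ene and
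Zhang \cite{hz} removed these restrictions. They let the players reply to
each other in turn, show by means of Snell envelopes that suitably chosen
replies form two decreasing sequences, and pass to the limit. The last
step is delicate, because the two limits may coincide and the rewards are
discontinuous at ties. It requires an assumption, {\bf A3} below, which
links the payoffs of the two players. The same iteration underlies the
later works \cite{hh} on several players, \cite{kk} on utility-based
hedging, and \cite{gqp} on nonlinear evaluations. A version of {\bf A3}
is kept in \cite{hh}. None is needed in \cite{gqp}, where the strategies
are Bermudan and decreasing sequences are therefore stationary. By a
different method, based on zero-sum games, Laraki and Solan \cite{ls}
treat more general payoffs but obtain only $\varepsilon$-equilibria.

Our purpose is to give a simpler proof of the theorem of \cite{hz}. Let
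$a_1$ be the player to whom ties are attributed. We consider the pairs
$\theta\le\sigma$ such that, if $a_2$ threatens to stop at $\sigma$, then
$a_1$ gains nothing by waiting beyond $\theta$, and we take a minimal
such pair. Player $a_1$ stops at $\theta$. Player $a_2$ uses a best reply
to $\theta$, and keeps the threat $\sigma$ on the event where he does not
stop first. Then $a_1$ will not stop earlier, by minimality, and will not
stop later, because of the threat. The only limit of pairs is taken
inside the region $\theta\le\sigma$, where the reward of $a_1$ does not
jump at ties. Thus the difficulty met in \cite{hz} does not arise, and
{\bf A3} can be dropped. To our knowledge this strengthening is new.

Some ingredients are borrowed. Keeping a stopping time as a threat on the
event where it is not carried out is already part of the scheme of
\cite{hz}, and punishment strategies are central to \cite{ls}. The
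reduction of a best reply to an optimal stopping problem is also taken
from \cite{hz}. The minimal pair is produced by the argument of the
Br\'ezis--Browder ordering principle \cite{bb}. Other order-theoretic
tools have been applied to stopping games before: Tarski's theorem in
\cite{mamer}, and Zorn's lemma, for a time-inconsistent game, in
\cite{huang}.

Section 2 states the theorem and checks that best replies exist.
Section 3 constructs the equilibrium. Section 4 draws the consequence for
game contingent claims.

\section{Formulation of the problem}

Fix $T\in(0,\infty)$ and a probability space $(\Omega,\cF,P)$ with a
complete right continuous filtration $(\cF_t)_{0\le t\le T}$. Relations
between random variables are understood almost surely. We write $\cT$ for
the set of $[0,T]$-valued stopping times, and [D] for the set of real
adapted processes $V$, right continuous with left limits (RCLL), such
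that $\{V_\tau:\tau\in\cT\}$ is uniformly integrable. We shall use the
following elementary facts without comment.
\begin{itemize}
\item A monotone limit of elements of $\cT$ is in $\cT$.
\item For $\tau,\tau'\in\cT$, the events $\{\tau<\tau'\}$ and
$\{\tau=\tau'\}$ belong to
$\cF_{\tau\wedge\tau'}=\cF_\tau\cap\cF_{\tau'}$. For every $A$ in this
$\sigma$-field, $\tau1_A+\tau'1_{A^c}\in\cT$.
\end{itemize}

Player $a_i$ receives $X^i$ if he ends the game and $Y^i$ if his opponent
does, a tie being attributed to $a_1$. Thus, for $\tau_1,\tau_2\in\cT$,
\begin{equation}\label{J}
\begin{aligned}
J_1(\tau_1,\tau_2)&:=E\big[X^1_{\tau_1}1_{\{\tau_1\le\tau_2\}}
   +Y^1_{\tau_2}1_{\{\tau_2<\tau_1\}}\big],\\
J_2(\tau_1,\tau_2)&:=E\big[X^2_{\tau_2}1_{\{\tau_2<\tau_1\}}
   +Y^2_{\tau_1}1_{\{\tau_1\le\tau_2\}}\big].
\end{aligned}
\end{equation}
Our assumptions are the following, for $i=1,2$.

\medskip
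\noindent{\bf A1.} $X^i,Y^i\in$ [D], and $X^i$ has no negative jumps.

\noindent{\bf A2.} Almost surely, $X^i_t\le Y^i_t$ for all $t\le T$.

\begin{defn}
A best reply of $a_1$ (resp.\ $a_2$) to $\sigma\in\cT$ is a maximizer
over $\cT$ of $J_1(\cdot,\sigma)$ (resp.\ $J_2(\sigma,\cdot)$). A pair
$(\tau_1^*,\tau_2^*)\in\cT^2$ is an NEP if each component is a best reply
to the other.
\end{defn}

\begin{thm}\label{main}
Under {\bf A1} and {\bf A2}, the game \eqref{J} has an NEP
$(\tau_1^*,\tau_2^*)$. Moreover, $\tau_1^*$ can be chosen independently
of $(X^2,Y^2)$.
\end{thm}

This contains \cite[Theorem 2.2]{hz}, where existence is proved under
{\bf A1}, {\bf A2} and the further condition

\medskip
\noindent{\bf A3.}
$P(X^1_\tau<Y^1_\tau,\ X^2_\tau=Y^2_\tau)=0$ for all $\tau\in\cT$.
\medskip

\noindent We never use {\bf A3}.

The only preliminary is the existence of best replies. This is classical
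optimal stopping theory (see \cite{ek}, or \cite{pp} for a treatment
without Snell envelopes). For completeness we include a direct proof, by
a standard lattice argument for which we claim no novelty.

\begin{lem}\label{reply}
Under {\bf A1} and {\bf A2}, each player has a best reply to every
$\sigma\in\cT$.
\end{lem}

\begin{proof}
(i) Let $V\in$ [D] have no negative jumps. We show that
$v:=\sup_{\tau\in\cT}E[V_\tau]<\infty$ is attained. Put
$d(\tau):=v-E[V_\tau]\ge0$. From
$V_{\tau\wedge\tau'}+V_{\tau\vee\tau'}=V_\tau+V_{\tau'}$ we get
$d(\tau\wedge\tau')\le d(\tau)+d(\tau')$. Choose $\tau_k\in\cT$ with
$d(\tau_k)\le2^{-k}$. Then
$d(\tau_n\wedge\dots\wedge\tau_m)\le2^{1-n}$ for $m\ge n$. By right
continuity and uniform integrability, $\rho_n:=\inf_{k\ge n}\tau_k$ also
satisfies $d(\rho_n)\le2^{1-n}$. The $\rho_n$ increase to some
$\rho\in\cT$, and $\lim_nV_{\rho_n}\le V_\rho$ since $V$ has no negative
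jumps. Hence $E[V_\rho]\ge\lim_nE[V_{\rho_n}]=v$.

(ii) As $Y^1_T$ does not enter \eqref{J}, we may replace it by $X^1_T$.
By {\bf A1} and {\bf A2}, part (i) applies to
\[
V^i_t:=X^i_t1_{\{t<\sigma\}}+Y^i_\sigma1_{\{t\ge\sigma\}},\qquad i=1,2.
\]
Since $J_2(\sigma,\rho)=E[V^2_\rho]$ for all $\rho\in\cT$, player $a_2$
has a best reply. For $a_1$ we have $J_1(\rho,\sigma)\le E[V^1_\rho]$,
with equality if $P(\rho=\sigma<T)=0$. If $\rho$ maximizes
$E[V^1_\rho]$, then so does
$\rho1_{\{\rho<\sigma\}}+T1_{\{\rho\ge\sigma\}}$, because $V^1$ is
constant from $\sigma$ on. Equality holds for this stopping time, so it
is a best reply.
\end{proof}

\section{Construction of a Nash Equilibrium Point}

In this section {\bf A1} and {\bf A2} are in force. Set
\[
R(\tau,\sigma):=X^1_\tau1_{\{\tau\le\sigma\}}
+Y^1_\sigma1_{\{\sigma<\tau\}},
\qquad\text{so that }J_1(\tau,\sigma)=E[R(\tau,\sigma)].
\]
We call $(\tau,\sigma)\in\cT^2$ {\it firm} if $a_1$ gains nothing by
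waiting, that is, if
\[
J_1(\rho,\sigma)\le J_1(\tau,\sigma)
\quad\text{for all }\rho\in\cT\text{ with }\rho\ge\tau.
\]
This holds in particular when $\tau$ is a best reply of $a_1$ to
$\sigma$. Firmness can be localized as follows.

\begin{lem}\label{local}
Let $(\tau,\sigma)$ be firm, let $A\in\cF_\tau$, and let $\rho\in\cT$
satisfy $\rho\ge\tau$ on $A$. Then
$E[R(\rho,\sigma)1_A]\le E[R(\tau,\sigma)1_A]$.
\end{lem}

\begin{proof}
Apply the definition to the stopping time
$(\rho\vee\tau)1_A+\tau1_{A^c}$ and cancel the terms on $A^c$.
\end{proof}

Let $\cK$ be the set of firm pairs $(\theta,\sigma)$ with
$\theta\le\sigma$, ordered componentwise. It contains $(T,T)$, and it
depends only on $(X^1,Y^1)$.

\begin{lem}\label{minimal}
There is $(\theta,\sigma)\in\cK$ such that every
$(\theta',\sigma')\in\cK$ with $(\theta',\sigma')\le(\theta,\sigma)$
satisfies $\theta'=\theta$.
\end{lem}

\begin{proof}
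Put $(\theta_0,\sigma_0):=(T,T)$. For $n\ge1$, among the elements of
$\cK$ below $(\theta_{n-1},\sigma_{n-1})$, choose $(\theta_n,\sigma_n)$
whose first component has expectation within $1/n$ of the infimum. These
pairs decrease to some $(\theta,\sigma)\in\cT^2$ with $\theta\le\sigma$.
If $(\theta',\sigma')\in\cK$ lies below $(\theta,\sigma)$, then
$E[\theta]\le E[\theta_n]\le E[\theta']+1/n$ for all $n$, and so
$\theta'=\theta$.

It remains to see that $(\theta,\sigma)$ is firm. Let $\rho\in\cT$ with
$\rho\ge\theta$. Since $(\theta_n,\sigma_n)$ is firm and
$\theta_n\le\sigma_n$,
\[
E\big[X^1_{\rho\vee\theta_n}1_{\{\rho\le\sigma_n\}}
+Y^1_{\sigma_n}1_{\{\sigma_n<\rho\}}\big]
=J_1(\rho\vee\theta_n,\sigma_n)\le J_1(\theta_n,\sigma_n)
=E[X^1_{\theta_n}].
\]
The events $\{\rho\le\sigma_n\}$ decrease to $\{\rho\le\sigma\}$. By
right continuity and uniform integrability we obtain in the limit
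$J_1(\rho,\sigma)\le E[X^1_\theta]=J_1(\theta,\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $(\theta,\sigma)$ from Lemma \ref{minimal}; this choice does not
involve $(X^2,Y^2)$. Let $\beta$ be a best reply of $a_2$ to $\theta$,
let $C:=\{\theta\le\beta\}$, and define
\begin{equation}\label{nep}
\tau_1^*:=\theta,\qquad \tau_2^*:=\sigma1_C+\beta1_{C^c}.
\end{equation}
As $\theta\le\sigma$, we have
$C\in\cF_\theta\cap\cF_\beta\subset\cF_\sigma\cap\cF_\beta$, so
$\tau_2^*\in\cT$. Also $\tau_2^*\le\sigma$ and
$C=\{\theta\le\tau_2^*\}$.

\medskip
\noindent{\it Step 1: $\tau_2^*$ is a best reply to $\theta$.}
Both $\beta$ and $\tau_2^*$ give $a_2$ the payoff $Y^2_\theta$ on $C$ and
$X^2_\beta$ on $C^c$. Hence $J_2(\theta,\tau_2^*)=J_2(\theta,\beta)$.

\medskip
\noindent{\it Step 2: $a_1$ does not end the game before $\theta$.}
Let $\alpha$ be a best reply of $a_1$ to $\tau_2^*$. We claim that
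\[
B:=\{\alpha<\theta,\ \alpha\le\tau_2^*\}
\]
is a null set. With $\mu:=\alpha\wedge\theta\wedge\tau_2^*$ we have
$B=\{\mu=\alpha\}\cap\{\mu<\theta\}\in\cF_\mu$. Therefore
\[
\theta':=\alpha1_B+\theta1_{B^c},\qquad
\sigma':=\tau_2^*1_B+\sigma1_{B^c}
\]
are stopping times. They satisfy $\theta'\le\sigma'$ and
$(\theta',\sigma')\le(\theta,\sigma)$. For $\rho\in\cT$ with
$\rho\ge\theta'$, apply Lemma \ref{local} to the firm pair
$(\alpha,\tau_2^*)$ on $B$ and to the firm pair $(\theta,\sigma)$ on
$B^c$:
\begin{align*}
J_1(\rho,\sigma')
&=E[R(\rho,\tau_2^*)1_B]+E[R(\rho,\sigma)1_{B^c}]\\
&\le E[R(\alpha,\tau_2^*)1_B]+E[R(\theta,\sigma)1_{B^c}]
=J_1(\theta',\sigma').
\end{align*}
Thus $(\theta',\sigma')\in\cK$, and Lemma \ref{minimal} gives
$\theta'=\theta$. Since $\theta'<\theta$ on $B$, the claim follows.

\medskip
\noindent{\it Step 3: $\theta$ is a best reply to $\tau_2^*$.}
On $C$ we have $\theta\le\tau_2^*=\sigma$, so $\alpha\ge\theta$ there by
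Step 2. Lemma \ref{local}, applied to $(\theta,\sigma)$ on $C$, yields
\[
E[R(\alpha,\tau_2^*)1_C]\le E[R(\theta,\tau_2^*)1_C].
\]
On $C^c$ we have $\tau_2^*<\theta$, so $\tau_2^*<\alpha$ there by Step 2,
and
\[
R(\alpha,\tau_2^*)=Y^1_{\tau_2^*}=R(\theta,\tau_2^*)\quad\text{on }C^c.
\]
Adding the two contributions gives
$J_1(\alpha,\tau_2^*)\le J_1(\theta,\tau_2^*)$. Since $\alpha$ is a best
reply, so is $\theta$. Together with Step 1, this shows that \eqref{nep}
is an NEP.
\end{proof}

\begin{rem}
Assumption {\bf A2} and the condition on the jumps were used only in
Lemma \ref{reply}. Hence a game \eqref{J} with payoffs in [D] has an NEP
whenever each player has a best reply to every stopping time. If ties are
attributed to $a_2$, it suffices to exchange the names of the players.
\end{rem}

\section{Application to game contingent claims}

A game contingent claim \cite{kifer} can be exercised by its buyer at a
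time $\tau_1$ and cancelled by its seller at a time $\tau_2$. The seller
then pays
\[
\Gamma(\tau_1,\tau_2):=L_{\tau_1}1_{\{\tau_1\le\tau_2,\ \tau_1<T\}}
+U_{\tau_2}1_{\{\tau_2<\tau_1\}}+\xi1_{\{\tau_1=\tau_2=T\}},
\]
where $L,U$ are adapted processes and $\xi$ is $\cF_T$-measurable.
Exercise prevails over cancellation in a tie, so we take the buyer as
$a_1$. In the utility approach of \cite{kuhn}, as formulated in
\cite[Section 4]{hz}, the buyer maximizes $E[\varphi_1(\Gamma)]$ and the
seller maximizes $E[\varphi_2(-\Gamma)]$. For utilities which are not
strictly increasing, {\bf A3} may fail. Theorem \ref{main} applies
nonetheless, and gives the existence statement of
\cite[Theorem 4.1]{hz} with an additional conclusion.

\begin{thm}
Suppose that:
\begin{enumerate}
\item[(i)] $\varphi_1,\varphi_2:\mathbb R\to\mathbb R$ are
non-decreasing;
\item[(ii)] almost surely, $L_t\le U_t$ for all $t\le T$, and
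$L_T\le\xi\le U_T$;
\item[(iii)] $\varphi_1(L),\varphi_1(U),\varphi_2(-L),\varphi_2(-U)$
belong to {\rm [D]};
\item[(iv)] $\varphi_1(L)$ and $\varphi_2(-U)$ have no negative jumps.
\end{enumerate}
Then the game between the buyer and the seller has an NEP, in which the
exercise time of the buyer can be chosen independently of $\varphi_2$.
\end{thm}

\begin{proof}
Let $\bar L$ and $\bar U$ be the processes $L$ and $U$ with their values
at $T$ replaced by $\xi$. Then
$\Gamma(\tau_1,\tau_2)=\bar L_{\tau_1}1_{\{\tau_1\le\tau_2\}}
+\bar U_{\tau_2}1_{\{\tau_2<\tau_1\}}$, so the game is \eqref{J} with
\[
X^1=\varphi_1(\bar L),\quad Y^1=\varphi_1(\bar U),\quad
X^2=\varphi_2(-\bar U),\quad Y^2=\varphi_2(-\bar L).
\]
Conditions (i) and (ii) give {\bf A2}, as well as
\[
\varphi_1(L_T)\le\varphi_1(\xi)\le\varphi_1(U_T),\qquad
\varphi_2(-U_T)\le\varphi_2(-\xi)\le\varphi_2(-L_T).
\]
By (iii) the new terminal values are therefore integrable, and the
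replacement can only raise $X^1_T$ and $X^2_T$. So {\bf A1} follows from
(iii) and (iv), and Theorem \ref{main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bf} Bensoussan, A. and Friedman, A. (1977): Nonzero-sum
stochastic differential games with stopping times and free boundary
problems. {\it Trans. Amer. Math. Soc.}, 231, 275--327.

\bibitem{bb} Br\'ezis, H. and Browder, F. E. (1976): A general principle
on ordered sets in nonlinear functional analysis. {\it Advances in
Math.}, 21, 355--364.

\bibitem{dynkin} Dynkin, E. B. (1969): A game-theoretic version of an
optimal stopping problem. {\it Soviet Math. Dokl.}, 10, 270--274.

\bibitem{ek} El Karoui, N. (1981): Les aspects probabilistes du
contr\^ole stochastique. {\it Lecture Notes in Math.}, 876, Springer.

\bibitem{et} Etourneau, E. (1986): R\'esolution d'un probl\`eme de jeu de
somme non nulle sur les temps d'arr\^et. Th\`ese de 3e cycle,
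Universit\'e Paris 6.

\bibitem{gqp} Grigorova, M., Quenez, M.-C. and Yuan, P. (2023):
Non-linear non-zero-sum Dynkin games with Bermudan strategies.
arXiv:2311.01086.

\bibitem{hh} Hamad\`ene, S. and Hassani, M. (2011): The multi-player
nonzero-sum Dynkin game in continuous time. arXiv:1110.5889.

\bibitem{hz} Hamad\`ene, S. and Zhang, J. (2010): The continuous time
nonzero-sum Dynkin game problem and application in game options.
{\it SIAM J. Control Optim.}, 48, 3659--3669. Statement numbers refer to
arXiv:0810.5698.

\bibitem{huang} Huang, Y.-J. and Zhou, Z. (2021): A time-inconsistent
Dynkin game: from intra-personal to inter-personal equilibria.
arXiv:2101.00343.

\bibitem{kk} Kentia, K. and K\"uhn, C. (2017): Nash equilibria for game
contingent claims with utility-based hedging. arXiv:1707.09351.

\bibitem{kifer} Kifer, Y. (2000): Game options. {\it Finance and
Stochastics}, 4, 443--463.

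\bibitem{kuhn} K\"uhn, C. (2004): Game contingent claims in complete and
incomplete markets. {\it J. Math. Econom.}, 40, 889--902.

\bibitem{ls} Laraki, R. and Solan, E. (2013): Equilibrium in two-player
non-zero-sum Dynkin games in continuous time. {\it Stochastics}, 85,
997--1014.

\bibitem{mamer} Mamer, J. W. (1987): Monotone stopping games.
{\it J. Appl. Probab.}, 24, 386--401.

\bibitem{pp} Pennanen, T. and Perkki\"o, A.-P. (2018): Optimal stopping
without Snell envelopes. arXiv:1812.04112.

\end{thebibliography}
\end{document}
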